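# Depth Reverses the Influence of Feedback Correlation on Feature Learning in Wide Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide networks trained with feedback alignment have been reported to change their features more when the feedback weights have a smaller correlation $\rho$ with the initial forward weights. We ask whether this ordering survives depth. We study linear networks with one output, $L$ hidden layers and Gaussian initialization, trained in continuous time with squared loss on an arbitrary dataset. Their infinite width dynamics can be solved exactly: successive layers are iterates of a Hénon map with Jacobian determinant $\rho$. We prove that the reported ordering holds for $L\le 3$. For any two correlations, and any fixed richness and dataset with a nonzero least squares fit, it is reversed in the last hidden layer once $L$ is large. When both correlations are below one, it is reversed in all but the first $\Theta(L/\log L)$ layers, and we find the sharp constant. The last feature kernel moves by $\Theta(L^{3/4})$ for fixed $\rho<1$ and by $\Theta(L^{5/6})$ for $\rho=1$. We determine both prefactors and the crossover between the two exponents.

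## 1 Introduction

The representations of a trained network depend on the rule that trained it. This raises the hope that learning rules in the brain can be identified from recordings of neural activity. Such an inference needs signatures that remain valid when the architecture changes.

In this paper, we examine one candidate signature. Bordelon & Pehlevan (2023) introduced $\rho$-FA, a version of feedback alignment (FA) whose frozen feedback weights have correlation $\rho$ with the initial forward weights. Using dynamical mean field theory (DMFT), they found that lowering $\rho$ increases the movement of the feature kernels. They derived this effect for a linear network with one hidden layer and whitened data, and observed it numerically with three hidden layers.

We ask whether the effect belongs to the learning rule or to shallow networks. We work in the model where it was found, a linear network with one output and Gaussian initialization. The width tends to infinity before the depth, and the richness and data are held fixed. Our contributions are as follows.

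1. We solve the dynamics at every depth and for every dataset. All feature kernels are given by one scalar recursion across layers (Theorem 1).
2. We prove that with at most three hidden layers, every layer moves less as $\rho$ grows (Theorem 2).
3. We prove that for two fixed correlations below one, this ordering is reversed in all but a vanishing fraction of the layers as $L\to\infty$. We locate the layer where it changes (Theorem 3).
4. We determine the order of growth of the last feature kernel uniformly over $\rho\in[0,1]$. Perfect correlation gives a larger power of $L$ than any fixed partial correlation (Theorem 4).

### 1.1 Related Works

FA is due to Lillicrap et al. (2016). Baldi et al. (2018) and Girotti et al. (2021) analyzed deep linear FA for scalar chains and decoupled modes, where each weight is a quadratic function of the one below. Lemma 1 is a vector form of that idea. It is also related to the iterated error sums of Refinetti et al. (2021) and the conservation law of Robertson & Koyejo (2024). Boopathy & Fiete (2022) studied feedback equal to the initial weights in the lazy regime.

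The closest work is Bordelon & Pehlevan (2023). Their DMFT for deep linear $\rho$-FA already shows that consecutive kernels differ by a rank one term. These terms obey coupled equations indexed by samples and pairs of times, which they solve in closed form for one hidden layer and whitened data.

For gradient descent, wide deep linear dynamics were studied by Chizat et al. (2024) and Bordelon & Pehlevan (2025). Bhandarkar & Hanin (2026) computed the kernels at every depth after one step. Lauditi et al. (2025) gave large depth asymptotics for Bayesian kernels. Mirror flow descriptions of linear networks appear in Woodworth et al. (2020). We know of no earlier large depth asymptotics for the trained kernels of $\rho$-FA. Appendix C adapts the classical technique for iterating a map near a parabolic fixed point (de Bruijn, 1958, Ch. 8).

## 2 Exact Kernel Dynamics at Any Depth

We use the mean field parameterization
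$$
f_\mu=\frac{w^L\cdot h^L_\mu}{\gamma_0N},\qquad h^{\ell+1}_\mu=\frac{W^\ell h^\ell_\mu}{\sqrt N},\qquad h^1_\mu=\frac{W^0x_\mu}{\sqrt D},
$$
with width $N$, richness $\gamma_0>0$ and independent $\mathcal N(0,1)$ initial weights. Let $X\in\mathbb R^{P\times D}$ have rows $x_\mu^\top/\sqrt D$, and let $y\in\mathbb R^P$ be the targets.

Set $U^\ell=W^\ell/\sqrt N$ for $\ell<L$ and $U^L=w^{L\top}/\sqrt N$. Let $J^\ell=U^{\ell-1}\cdots U^0$, with $J^0=I$. The predictions and the feature kernels $H^\ell_{\mu\nu}=h^\ell_\mu\cdot h^\ell_\nu/N$ are
$$
f=X\beta,\qquad \gamma_0\beta^\top=J^{L+1},\qquad H^\ell=XJ^{\ell\top}J^\ell X^\top .
$$

Write $Z^\ell=U^\ell(0)$ and let $\tilde Z^\ell$ be independent copies. For $\rho\in[0,1]$, the feedback matrices are $B^\ell=\rho Z^\ell+\sqrt{1-\rho^2}\,\tilde Z^\ell$. With $\Delta=y-f$, the $\rho$-FA rule is
$$
\frac{d}{dt}U^\ell=\gamma_0\,b^{\ell+1}(J^\ell X^\top\Delta)^\top,\qquad b^{L+1}=1,\quad b^\ell=B^{\ell\top}b^{\ell+1}. \tag{1}
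$$
The predictions obey $\dot f=K\Delta$. Here $K=\sum_{\ell=0}^L(U^L\cdots U^{\ell+1}b^{\ell+1})H^\ell$ is the effective neural tangent kernel (eNTK), and $H^0=XX^\top$.

The solution is expressed through the polynomials
$$
q_0=0,\qquad q_1=s,\qquad q_{\ell+1}=(1+\rho)q_\ell-\rho\,q_{\ell-1}+\tfrac12q_\ell^2,\qquad p_\ell=\partial_sq_\ell . \tag{2}
$$
The step $(q_\ell,q_{\ell-1})\mapsto(q_{\ell+1},q_\ell)$ is a Hénon map (Hénon, 1976) with Jacobian determinant $\rho$. An equivalent form is
$$
q_{\ell+1}=\rho q_\ell+r_\ell,\qquad r_\ell=r_{\ell-1}+\tfrac12q_\ell^2,\qquad r_0=s. \tag{3}
$$
Thus $q_\ell$ and $r_\ell$ have nonnegative coefficients in $(s,\rho)$, and $p_\ell\ge1$ for $\ell\ge1$ and $s\ge0$.

**Theorem 1.** *Fix $L,\rho,\gamma_0,X,y$. Let $\Psi(a)=q_{L+1}(|a|^2/2)$ on $\mathbb R^D$, and let $a(t)$ solve*
$$
\dot a=X^\top\big(\gamma_0y-X\nabla\Psi(a)\big),\qquad a(0)=0 .
$$
*With probability tending to one as $N\to\infty$, the solution of (1) exists for all time. Up to errors that are $O(N^{-1/2})$ in probability, uniformly over $t\ge0$,*
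$$
\gamma_0\beta=\nabla\Psi(a),\qquad K=X\nabla^2\Psi(a)X^\top,\qquad H^\ell=XX^\top+\sum_{k=1}^{\ell}p_k\big(\tfrac12|a|^2\big)^2\,(Xa)(Xa)^\top .
$$
*The limiting predictor converges exponentially to the minimum norm least squares solution $\beta_*=X^+y$.*

The proof is in Appendix A. The limiting dynamics are a mirror flow, and every kernel is a function of the current predictor.

From now on we assume $\beta_*\ne0$ and set $\Gamma=\gamma_0|\beta_*|$. Let $s>0$ be the unique solution of the first equation below, and define
$$
\sqrt{2s}\,p_{L+1}(s)=\Gamma,\qquad c_k=\sqrt{2s}\,p_k(s),\qquad \Lambda_\ell=\sum_{k=1}^{\ell}c_k^2 . \tag{4}
$$
The final infinite width kernels are then
$$
H^\ell(\infty)=H^\ell(0)+\Lambda_\ell\,\frac{(X\beta_*)(X\beta_*)^\top}{|\beta_*|^2}.
$$
Hence $\Lambda_\ell$ orders the movement of layer $\ell$ in every matrix norm, and it also orders the task overlap $y^\top H^\ell y$. It depends only on $\ell$, $L$, $\rho$ and $\Gamma$.

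For $L=1$, equation (4) gives $\Lambda_1=|a|^2$ with $\frac12|a|^3+(1+\rho)|a|=\Gamma$. This recovers the kernel movement $\Delta H_y$ of Bordelon & Pehlevan (2023).

## 3 Feature Learning as a Function of Feedback Correlation

### 3.1 Shallow Networks Move More Under Weaker Correlation

We first show that the known ordering holds at the depths where it was observed, for every richness and dataset.

**Theorem 2.** *Let $\Gamma>0$. If $L\le3$, then $\Lambda_\ell$ is strictly decreasing in $\rho\in[0,1]$ for every $1\le\ell\le L$. The same holds for $\Lambda_1$ at every depth.*

The proof is in Appendix B. The conclusion already fails with ten hidden layers, as Table 1 shows.

| $\rho$ | $s$ | $\sqrt{2s}\,p_{11}(s)$ | $2s\sum_{k=1}^{10}p_k(s)^2$ |
|---|---|---|---|
| $0$ | $0.301$ | $1.85\times10^3$ | $4.18\times10^4$ |
| $1$ | $0.05$ | $1.77\times10^3$ | $4.38\times10^4$ |

*Table 1: Rounded values from the recursion (2). Both computed columns increase with $s$. So for $L=10$ and $\Gamma=1800$, the last hidden layer moves more at $\rho=1$ than at $\rho=0$.*

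### 3.2 Depth Reverses the Ordering

The richness in Table 1 is large, but any richness suffices if the network is deep enough. Define
$$
\lambda=\frac{1+\rho}{1-\rho},\qquad T_*-\sqrt{2/\Gamma}\;T_*^{3/4}=L .
$$
The positive solution $T_*$ satisfies $T_*\sim L$ and does not depend on $\rho$.

**Theorem 3.** *Fix $\Gamma>0$ and let $L\to\infty$.*

*(a) For fixed $\rho\in[0,1)$, we have $\Lambda_\ell+\frac43\sim\frac43(1-\ell/T_*)^{-3}$ uniformly over $1\le\ell\le L$. In the last hidden layer,*
$$
\Lambda_L=\frac{\sqrt2}{3}\,\Gamma^{3/2}T_*^{3/4}-\frac43-\frac{\Gamma^2}{4}+\frac{\Gamma^2\rho}{2(1-\rho)}+O(L^{-1/4}\log L).
$$

*(b) Fix $0\le\rho_1<\rho_2<1$, with corresponding $\lambda_1,\lambda_2$, and fix $\delta>0$. Set*
$$
\ell_*=\Big(3+\frac1{\lambda_1\lambda_2}\Big)\frac{L}{\log L}.
$$
*For all sufficiently large $L$,*
$$
\begin{aligned}
\Lambda_\ell(\rho_1)&>\Lambda_\ell(\rho_2)&&\text{if } 1\le\ell\le(1-\delta)\ell_*,\\
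\Lambda_\ell(\rho_1)&<\Lambda_\ell(\rho_2)&&\text{if } (1+\delta)\ell_*\le\ell\le L.
\end{aligned}
$$

The proof is in Appendix C. It suggests the following picture.

- **Correlation acts as a gain and as a delay.** In (3), $q$ is a moving average of $r$ over earlier layers, amplified by $1/(1-\rho)$. The gain is offset by a smaller accumulated error $a$, so the leading term of $\Lambda_L$ does not depend on $\rho$.
- **Near the input, the delay reduces feature learning.** It suppresses the first increments $c_k$ by the factor $1-\rho^k$.
- **Near the output, the delay increases feature learning.** It slows the growth of $c_k$ from one layer to the next. The task fixes $c_{L+1}=\Gamma$, so the preceding increments must be larger.

### 3.3 Perfect Correlation Changes the Depth Exponent

The Hénon map fixes the origin with multipliers $1$ and $\rho$. These coincide at $\rho=1$, where the correction in Theorem 3(a) diverges. The next result resolves this divergence.

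**Theorem 4.** *Fix $\Gamma>0$. There are $c,C,L_0>0$ such that for all $L\ge L_0$ and all $\rho\in[0,1]$,*
$$
c\le\frac{\Lambda_L}{L^{3/4}+L^{1/2}\xi^{1/3}}\le C,\qquad \xi=\min\Big\{L,\frac1{1-\rho}\Big\}.
$$
*For $\rho=1$, as $L\to\infty$,*
$$
\Lambda_L\sim\frac{2^{7/6}}{5\sqrt\Omega}\,\Gamma^{5/3}L^{5/6},\qquad \Omega=\int_0^\infty\frac{dQ}{\sqrt{1+Q^3/3}}\approx4.04 .
$$

The proof is in Appendix D. Table 2 lists the resulting exponents.

| $1-\rho=L^{-\nu}$ | $0\le\nu\le\frac34$ | $\frac34\le\nu\le1$ | $\nu\ge1$ |
|---|---|---|---|
| Order of $\Lambda_L$ | $L^{3/4}$ | $L^{1/2+\nu/3}$ | $L^{5/6}$ |

*Table 2: Growth of the last feature kernel at fixed $\Gamma$.*

Theorems 3 and 4 answer our question. **For every $\Gamma>0$ and all $0\le\rho_1<\rho_2\le1$, we have $\Lambda_L(\rho_1)<\Lambda_L(\rho_2)$ once $L$ is large enough.**

The reversal is stable under weak nonlinearity. For an activation $\phi$, the rule uses $\phi(h^\ell_\mu)$ in the forward pass and as the presynaptic activity. It also multiplies the feedback at layer $\ell$ entrywise by $\phi'(h^\ell_\mu)$. Let $\Phi^\ell_{\mu\nu}=\phi(h^\ell_\mu)\cdot\phi(h^\ell_\nu)/N$.

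**Corollary 5.** *Fix $L,\gamma_0,X,y$ and suppose that $\Lambda_\ell(\rho_1)<\Lambda_\ell(\rho_2)$. For every sufficiently large $t$ there is an $\eta>0$ with the following property. If $\phi\in C^2$, $\phi(0)=0$ and $\sup|\phi'-1|\le\eta$, then $y^\top\Phi^\ell(t)y$ is larger for $\rho_2$ than for $\rho_1$, with probability tending to one as $N\to\infty$.*

The proof is in Appendix E.

## 4 Discussion

We solved $\rho$-FA in wide linear networks with one output. The effect of feedback correlation on feature learning has no fixed sign. Weaker correlation produces more kernel movement in shallow networks and in the first layers of deep ones. It produces less in the upper layers of sufficiently deep networks. An attempt to infer feedback correlation from the size of representational change must therefore account for the depth of the circuit and the position of the recorded layer.

Several questions remain. Our depth asymptotics take $N\to\infty$ first, and we have not determined the width needed at a given depth. The reversal concerns feature kernels, and we do not claim a reversal for the task alignment of the eNTK. The smallest depth at which monotonicity fails lies between four and ten. Multiple outputs, other initial weight ensembles and strongly nonlinear activations require further work.

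# Appendix

## A Derivation of the Exact Dynamics

### A.1 Integrating the Weights at Finite Width

Let $a_N(t)=\gamma_0\int_0^tX^\top\Delta\,dt'$. Define polynomial maps of $a\in\mathbb R^D$ by
$$
v^0(a)=a,\qquad v^{\ell+1}(a)=Z^\ell v^\ell(a)+\tfrac12|v^\ell(a)|^2\,b^{\ell+1}.
$$

**Lemma 1.** *Along (1), we have $J^\ell=\partial_av^\ell(a_N)$ and $U^\ell=Z^\ell+b^{\ell+1}v^\ell(a_N)^\top$. Moreover, $K=X\nabla^2v^{L+1}(a_N)X^\top$.*

*Proof.* The first identity is clear for $\ell=0$. If it holds at $\ell$, then
$$
\dot U^\ell=b^{\ell+1}(J^\ell\dot a_N)^\top=b^{\ell+1}\tfrac{d}{dt}v^\ell(a_N)^\top .
$$
Since $v^\ell(0)=0$, this integrates to the second identity. Then $\partial_av^{\ell+1}=U^\ell J^\ell=J^{\ell+1}$, which closes the induction.

A further derivative gives $\partial_i\partial_jv^{\ell+1}=U^\ell\partial_i\partial_jv^\ell+b^{\ell+1}(J^{\ell\top}J^\ell)_{ij}$. Unrolling this recursion gives the formula for $K$. ∎

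### A.2 The Infinite Width Limit

We write $\simeq$ for equality up to $O(N^{-1/2})$ in probability, using the Euclidean norm for vectors.

**Lemma 2.** *Fix $a,\hat a\in\mathbb R^D$, and let $s=|a|^2/2$ and $\hat s=|\hat a|^2/2$. For $\ell\le L$,*
$$
v^\ell(a)\cdot v^\ell(\hat a)\simeq a\cdot\hat a+\sum_{k=1}^\ell q_k(s)q_k(\hat s),\qquad v^{L+1}(a)\simeq q_{L+1}(s).
$$

*Proof.* Let $\tau=N^{-1}\mathrm{Tr}$, and let $(Z,B)=(Z^\ell,B^\ell)$ with $1\le\ell<L$. For deterministic $M,\hat M$, Wick's formula gives
$$
\begin{aligned}
\mathbb E\,\tau(ZMB^\top)&=\rho\,\tau(M),\\
\mathbb E\,\tau\big((ZMB^\top)^\top Z\hat MB^\top\big)&=\tau(M^\top\hat M)+\rho^2\tau(M)\tau(\hat M)+\rho^2N^{-1}\tau(M\hat M).
\end{aligned}
$$
The operator norms of $Z$ and $B$ have bounded moments. So if $M$ and $\hat M$ have bounded operator norm, the Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E|\nabla F|^2$, applied in the underlying standard Gaussian entries, shows that both traces have variance $O(N^{-2})$.

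Define $\Pi^\ell=Z^{\ell-1}\cdots Z^0$ and
$$
M^1(s)=sI,\qquad M^{\ell+1}(s)=Z^\ell M^\ell(s)B^{\ell\top}+r_\ell(s)I .
$$
The matrices $\Pi^\ell$ and $M^\ell$ are bounded in operator norm in probability. They are independent of $(Z^k,B^k)_{k\ge\ell}$. Induction using (3) therefore gives
$$
\tau(M^\ell(s))\simeq q_\ell(s),\qquad \tau\big(M^\ell(s)^\top M^\ell(\hat s)\big)\simeq\sum_{k\le\ell}q_k(s)q_k(\hat s).
$$

Given $b^{\ell+1}$, the vector $b^\ell$ is centered Gaussian with covariance $|b^{\ell+1}|^2I/N$. Hence $|b^\ell|\simeq1$. For any matrix $A$ that depends only on layers below $\ell$ and is bounded in probability,
$$
b^{\ell\top}Ab^\ell\simeq\tau(A),\qquad \Pi^{\ell\top}Ab^\ell\simeq0,\qquad \Pi^{\ell\top}\Pi^\ell\simeq I .
$$
It follows that $\bar v^\ell=\Pi^\ell a+M^\ell(s)b^\ell$ satisfies the first claim. In particular, $\frac12|\bar v^\ell|^2\simeq r_\ell$.

Since $\bar v^1=v^1$ and $\bar v^{\ell+1}=Z^\ell\bar v^\ell+r_\ell b^{\ell+1}$, induction gives $v^\ell\simeq\bar v^\ell$. Finally,
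$$
v^{L+1}\simeq Z^L\Pi^La+Z^LM^LB^{L\top}+r_L\simeq\rho q_L+r_L=q_{L+1}.\qquad∎
$$

The polynomials in Lemma 2 have fixed degree, so finitely many values determine them. The estimates therefore hold uniformly on bounded sets, together with all derivatives.

### A.3 Proof of Theorem 1

Both $a$ and $a_N$ lie in the row space of $X$. On this space use the norm $\|e\|^2=e^\top(X^\top X)^+e$. We have
$$
\nabla^2\Psi=p_{L+1}I+(\partial_sp_{L+1})\,aa^\top\succeq I .
$$
There is a multiple $a_*$ of $\beta_*$ with $\nabla\Psi(a_*)=\gamma_0\beta_*$. Since $X^\top y=X^\top X\beta_*$,
$$
\tfrac12\tfrac{d}{dt}\|a-a_*\|^2=-(a-a_*)\cdot\big(\nabla\Psi(a)-\nabla\Psi(a_*)\big)\le-|a-a_*|^2 .
$$
Thus $a\to a_*$ exponentially.

Take a ball containing the unit neighborhood of this trajectory. Let $\delta_N\simeq0$ be the supremum of $|\nabla v^{L+1}-\nabla\Psi|$ on it. By Lemma 1, $\dot a_N=X^\top(\gamma_0y-X\nabla v^{L+1}(a_N))$. While $a_N$ remains in the ball, $e=a_N-a$ satisfies
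$$
\tfrac12\tfrac d{dt}\|e\|^2\le-|e|^2+\delta_N|e| .
$$
Hence $|e|\le C\delta_N$, with $C$ depending only on $X$. When $C\delta_N<1$, the trajectory never leaves the ball. Lemmas 1 and 2 now give the three formulas, where $J^{\ell\top}J^\ell$ is obtained by differentiating $v^\ell(a)\cdot v^\ell(\hat a)$ in both arguments. ∎

## B Shallow Networks

We prove Theorem 2. Let $\mathcal D=1+2s\partial_s$ and $\kappa_k=\partial_\rho p_k/\mathcal Dp_k$. Differentiating (4) at fixed $\Gamma$ gives
$$
\frac{ds}{d\rho}=-2s\kappa_{L+1},\qquad \frac{dc_k}{d\rho}=\sqrt{2s}\,(\mathcal Dp_k)(\kappa_k-\kappa_{L+1}).
$$
Since $\kappa_1=0<\kappa_{L+1}$, the claim about $\Lambda_1$ follows. It remains to prove $\kappa_2<\kappa_3<\kappa_4$ for $s>0$.

Put $\omega=1+\rho\in[1,2]$, $A=\omega^2-\omega+1\ge\omega$ and $C=\omega^2+\omega$. Then
$$
p_2=\omega+s,\qquad p_3=A+Cs+\tfrac32\omega s^2+\tfrac12s^3 .
$$
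The inequality $\kappa_2<\kappa_3$ follows from
$$
(\omega+3s)\,\partial_\rho p_3-\mathcal Dp_3=\rho(2+\rho)+\rho(2-\rho)s+3s^2+s^3>0 .
$$

Next, $p_4=(\omega+q_3)p_3-\rho p_2$. The operator $\partial_\rho-\kappa_3\mathcal D$ annihilates $p_3$ and is negative on $p_2$. Therefore
$$
(\partial_\rho-\kappa_3\mathcal D)p_4\ge\frac{p_3R-p_2\mathcal Dp_3}{\mathcal Dp_3},\qquad R=(1+\partial_\rho q_3)\mathcal Dp_3-2sp_3\,\partial_\rho p_3 .
$$
The coefficients of $R=\sum_jR_js^j$ are
$$
\begin{gathered}
R_0=A,\quad R_1=1+6\omega^2-2\omega^3,\quad R_2=-\omega^3+\tfrac52\omega^2+5\omega-\tfrac32,\\
R_3=-\omega^3+5\omega^2-\tfrac52\omega+1,\quad R_4=\tfrac{17}4\omega-\tfrac52,\quad R_5=\tfrac34(\omega+1),\quad R_6=\tfrac14 .
\end{gathered}
$$
On $[1,2]$ they are all positive, with $R_1\ge5$ and $R_2\ge5\omega$. Meanwhile,
$$
p_2\mathcal Dp_3=\omega A+(A+3\omega C)s+(3C+\tfrac{15}2\omega^2)s^2+11\omega s^3+\tfrac72s^4 .
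$$
In $p_3R-p_2\mathcal Dp_3$, the coefficients of $1$ and $s$ are $A\rho^2$ and $\omega\rho^2(1+5\omega-2\omega^2)$. Both are nonnegative.

The coefficients of $s^2,s^3,s^4$ in $p_3R$ are at least $5C+\frac{13}2\omega^2$, $\frac{35}2\omega$ and $\frac{15}2$. Each exceeds the corresponding coefficient of $p_2\mathcal Dp_3$. Hence $\kappa_4>\kappa_3$. ∎

## C Large Depth at Fixed Partial Correlation

We prove Theorem 3. Constants may depend on $\rho<1$ and $\Gamma$. Put $\varepsilon=1-\rho$ and $\mu=1/\varepsilon$, so that $\lambda=2\mu-1$. Put also $\theta=(1+\rho)/2$ and $\alpha=\sqrt{2/\Gamma}$.

### C.1 Rescaling and the Delay

Let $u_\ell=r_\ell/(2\varepsilon^2)$, $w_\ell=q_\ell/(2\varepsilon)$ and $T=1/u_0$. Primes denote derivatives with respect to $u_0$. Equations (3) and (4) become
$$
u_\ell=u_{\ell-1}+w_\ell^2,\qquad w_{\ell+1}=\rho w_\ell+\varepsilon u_\ell,\qquad c_\ell=2w'_\ell/\sqrt T .
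$$
These polynomials have nonnegative coefficients and no constant term, so $w'_{L+1}\ge Tw_{L+1}\ge\varepsilon Tu_L$. Also $u_L\ge L\varepsilon^2/T^2$. Since $c_{L+1}=\Gamma$, it follows that
$$
T\to\infty,\qquad u_L^2=O(1/T). \tag{5}
$$

The difference $z_\ell=u_\ell-w_\ell$ satisfies $z_\ell=\rho z_{\ell-1}+w_\ell^2$. Hence
$$
z_\ell=\rho^\ell u_0+\sum_{j=1}^\ell\rho^{\ell-j}w_j^2,\qquad z'_\ell=\rho^\ell+2\sum_{j=1}^\ell\rho^{\ell-j}w_jw_j' . \tag{6}
$$
Both are nonnegative, and $u_\ell,u'_\ell$ increase with $\ell$. Thus $z_j\le u_j(\rho^j+\mu u_j)$ and $z_j'\le u_j'(\rho^j+2\mu u_j)$. For $j\le\ell$, both $1-w_j/u_\ell$ and $1-w'_j/u'_\ell$ therefore lie between $0$ and $\rho^j+2(\ell-j+\mu)u_\ell$.

Insert these bounds in (6) and use $(\ell+1)\rho^\ell=O(\theta^\ell)$. For $1\le\ell\le L$, with $e_\ell=u_\ell^2+\theta^\ell$, we get
$$
w_\ell=u_\ell\big(1-\mu u_\ell+O(e_\ell)\big),\qquad w'_\ell=u'_\ell\big(1-2\mu u_\ell+O(e_\ell)\big). \tag{7}
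$$
Consequently,
$$
\frac{u_{\ell-1}}{u_\ell}=1-u_\ell+2\mu u_\ell^2+O(u_\ell e_\ell),\qquad
\frac{u'_{\ell-1}}{u'_\ell}=1-2u_\ell+6\mu u_\ell^2+O(u_\ell e_\ell). \tag{8}
$$

To sum the errors, note that $u_k-u_{k-1}\ge\varepsilon^2u_{k-1}^2$ and $u_{k-1}\ge(1-u_L)u_k$. For each fixed $j\ge1$ and large $L$, these give
$$
\sum_{k\le\ell}u_k^{j+1}=O(u_\ell^j),\qquad \sum_{k\le L}\theta^ku_k^j=O(T^{-j}). \tag{9}
$$

### C.2 Three Telescoping Sums

Let $n_\ell=1/u_\ell$. By (8), the quantity $n_\ell+\lambda\log n_\ell$ decreases by $1+O(e_\ell)$ at step $\ell$. So for $0\le\ell\le L$,
$$
n_\ell=n_L+L-\ell-\lambda\log(n_\ell/n_L)+O(u_L+\theta^\ell). \tag{10}
$$

Next, (8) shows that $\log(u'_\ell/u_\ell^2)+\lambda u_\ell$ changes by $O(u_\ell e_\ell)$ at step $\ell$. Summing, and using (5), (7) and (9), we obtain
$$
\begin{aligned}
u'_\ell&=T^2u_\ell^2\big(1-\lambda u_\ell+O(1/T)\big),\\
w'_\ell&=T^2u_\ell^2\big(1-(2\lambda+1)u_\ell+O(1/T+\theta^\ell)\big).
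\end{aligned} \tag{11}
$$

Finally, by (8), the increment of $\frac13u^3-\frac34\lambda u^4$ at step $\ell$ is $u_\ell^4(1-(4\lambda+2)u_\ell+O(e_\ell))$. By (11), this equals $(w'_\ell)^2/T^4$ up to $O(u_\ell^4(1/T+\theta^\ell))$. Since $\Lambda_\ell=\frac4T\sum_{k\le\ell}(w_k')^2$ and $Tu_\ell\ge1$, summation gives
$$
\Lambda_\ell+\frac43=\frac43\Big(\frac{T}{n_\ell+3\lambda/4}\Big)^3\big(1+O(1/T)\big). \tag{12}
$$

### C.3 Proof of Part (a)

Substitute (11) in $w'_{L+1}=\rho w'_L+\varepsilon u'_L$. Since $\rho(\lambda+1)=\lambda-1$, the constraint $c_{L+1}=\Gamma$ becomes
$$
\Gamma=2T^{3/2}u_L^2\big(1-(2\lambda-1)u_L+O(1/T+\theta^L)\big).
$$
Thus $n_L\sim\alpha T^{3/4}$, and (10) at $\ell=0$ gives $T\sim L$. The same two equations then give
$$
n_L=\alpha T^{3/4}-\lambda+\tfrac12+O(L^{-1/4}),\qquad T=T_*-\tfrac\lambda4\log L+O(1). \tag{13}
$$
By (12),
$$
\Lambda_L+\tfrac43=\tfrac43\alpha^{-3}T_*^{3/4}+(\lambda-2)\alpha^{-4}+O(L^{-1/4}\log L),
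$$
which is the stated expansion.

Put $m_\ell=T_*-\ell$, so that $m_L=\alpha T_*^{3/4}$. Equations (10) and (13) first give $n_\ell=m_\ell+O(\log L)$, and then
$$
n_\ell=m_\ell+\tfrac12-\lambda-\lambda\log(m_\ell/m_L)+O(L^{-1/4}\log L+\theta^\ell). \tag{14}
$$
The uniform profile follows from (12). ∎

### C.4 Proof of Part (b)

*Upper layers.* Substitute (13) and (14) in (12), take logarithms, and subtract the results for the two correlations. Using $\frac14\log L=\log(T_*/m_L)+O(1)$, we find, uniformly in $\ell$,
$$
\frac{m_\ell}{3(\lambda_2-\lambda_1)}\log\frac{\Lambda_\ell(\rho_2)+4/3}{\Lambda_\ell(\rho_1)+4/3}
=\frac14+\frac{\ell}{T_*}\log\frac{m_\ell}{m_L}-\frac{m_\ell}{T_*}\log\frac{T_*}{m_\ell}+O\Big(\frac{m_\ell}L\Big)+o(1).
$$
If $m_\ell\le L^{7/8}$, the right side is at least $\frac14-o(1)$. Otherwise it is at least $\ell\log L/(9L)-O(1)$. So there is a constant $C$ such that, for large $L$, it is positive for all $\ell\ge CL/\log L$.

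*Lower layers.* Let $k\le\ell\le CL/\log L$. By (10), $n_k=T-k+O(1)$. By (6), (11) and (13),
$$
w'_k=(1-k/T_*)^{-2}-\rho^k+O(1/L).
$$
Define
$$
S_\ell=\sum_{k=1}^\ell(1-k/T_*)^{-4}=\ell(1+o(1)),\qquad \eta_\ell(\rho)=\sum_{k=1}^\ell(2\rho^k-\rho^{2k}).
$$
Then $T\Lambda_\ell/4=S_\ell-\eta_\ell+O(\ell/L)$. Multiply by $T_*/T=1+\lambda\log L/(4T_*)+O(1/L)$ and subtract. Uniformly in this range,
$$
\frac{T_*}4\big(\Lambda_\ell(\rho_2)-\Lambda_\ell(\rho_1)\big)=(\lambda_2-\lambda_1)\frac{\ell\log L}{4L}-\big(\eta_\ell(\rho_2)-\eta_\ell(\rho_1)\big)+o(1).
$$
The difference $\eta_\ell(\rho_2)-\eta_\ell(\rho_1)$ is positive and increases with $\ell$. So the right side is negative for $\ell\le\sqrt L$.

For $\ell>\sqrt L$ we may replace $\eta_\ell$ by its limit $(3\lambda-2-1/\lambda)/4$. The right side then equals
$$
(\lambda_2-\lambda_1)\frac{(\ell-\ell_*)\log L}{4L}+o(1),
$$
which proves both inequalities. ∎

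## D Estimates Uniform in the Correlation

We prove Theorem 4. Constants in $\asymp$ and $\lesssim$ depend only on $\Gamma$, and limits are uniform in $\rho\in[0,1]$. Let $\varepsilon=1-\rho$ and
$$
[\ell]=\sum_{j=0}^{\ell-1}\rho^j\asymp\frac1{\varepsilon+1/\ell}.
$$
The increments $d_\ell=q_\ell-q_{\ell-1}$ satisfy
$$
d_1=s,\qquad d_{\ell+1}=\rho d_\ell+\tfrac12q_\ell^2 . \tag{15}
$$
Since $Ls^2/2\le q_{L+1}\le sp_{L+1}=\Gamma\sqrt{s/2}$, both $s$ and $q_{L+1}$ tend to zero.

### D.1 The Initial Layers

Continue (3) to all $\ell$, and let $m$ be the first index with $r_m\ge2s$. Then $s[\ell]\le q_\ell\le2s[\ell]$ for $\ell\le m$. The inequalities $r_{m-1}<2s\le r_m$ imply
$$
m\to\infty,\qquad sm[m]^2\asymp1 .
$$

Differentiating (3) gives $\partial_sr_\ell=\partial_sr_{\ell-1}+q_\ell p_\ell$ and $[\ell]\le p_\ell\le[\ell]\,\partial_sr_{\ell-1}$. Therefore
$$
1\le\partial_sr_m\le e^{2sm[m]^2}\lesssim1 .
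$$
For $\ell\le m+1$ we get $p_\ell\asymp[\ell]$ and $c_\ell^2\lesssim1/m$. In particular, $\Lambda_m\lesssim1$. Also $m<L$ for large $L$, because $c_{L+1}=\Gamma$.

By (15), $d_{\ell+1}=\rho^\ell s+\frac12\sum_{k\le\ell}\rho^{\ell-k}q_k^2$. Since $\rho^{m-1}\le[m]/m$, we find
$$
d_m\asymp d_{m+1}\asymp s^2[m]^3\asymp\frac{s[m]}m,\qquad r_m-r_{m-1}\asymp r_{m+1}-r_m\asymp\frac sm . \tag{16}
$$

### D.2 Two Comparison Lemmas

Let $\zeta_\ell=(q_\ell,r_\ell)$. Vector inequalities are read coordinatewise.

**Lemma 3.** *Suppose that $A_-(\zeta_j-\zeta_{j-1})\le\partial_s\zeta_j\le A_+(\zeta_{j+1}-\zeta_j)$ for some $j\ge1$ and $A_\pm>0$. Then $A_-d_\ell\le p_\ell\le A_+d_{\ell+1}$ for all $\ell\ge j$.*

*Proof.* We have $\zeta_{\ell+1}=F(\zeta_\ell)$, where $F(q,r)=(\rho q+r,\ r+\frac12(\rho q+r)^2)$. The entries of $DF$ are nonnegative and nondecreasing on the positive quadrant, and $\zeta_\ell$ increases. Hence
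$$
\zeta_{\ell+1}-\zeta_\ell\le DF(\zeta_\ell)(\zeta_\ell-\zeta_{\ell-1}),\qquad DF(\zeta_\ell)(\zeta_{\ell+1}-\zeta_\ell)\le\zeta_{\ell+2}-\zeta_{\ell+1}.
$$
Since $\partial_s\zeta_{\ell+1}=DF(\zeta_\ell)\partial_s\zeta_\ell$, the hypothesis propagates to all later indices. ∎

By (16), the hypothesis holds at $j=m$ with $A_\pm\asymp m/s$.

**Lemma 4.** *Let $V(q)=q^2/(\varepsilon+\sqrt q)$. For $m\le\ell\le L+1$, we have $d_\ell\asymp d_{\ell+1}\asymp V(q_\ell)$, and $q_{\ell+1}/q_\ell\to1$ uniformly.*

*Proof.* Since $q_m\asymp1/(m[m])$, we have $\varepsilon+\sqrt{q_m}\asymp1/[m]$. So the comparison holds at $\ell=m$ by (16). Set
$$
\sigma_\ell=\varepsilon+\sqrt{q_\ell},\quad t_\ell=\frac{q_\ell}{\sigma_\ell},\quad R_\ell=\frac{d_\ell}{V(q_\ell)},\quad S_\ell=\frac{d_{\ell+1}}{V(q_\ell)}=\rho R_\ell+\frac{\sigma_\ell}2 .
$$
Then $\frac34\sigma_\ell\le\varepsilon+t_\ell\le\sigma_\ell$ and $q_{\ell+1}/q_\ell=1+S_\ell t_\ell$. Because $V(q)/q$ increases and $V(q)/q^2$ decreases,
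$$
\frac{S_\ell}{(1+S_\ell t_\ell)^2}\le R_{\ell+1}\le\frac{S_\ell}{1+S_\ell t_\ell}.
$$

The upper bound implies $R_{\ell+1}+t_\ell R_{\ell+1}^2\le\rho R_\ell+\sigma_\ell/2$. If $R_{\ell+1}\ge\max(R_\ell,1)$, this would give $\varepsilon+t_\ell\le\sigma_\ell/2$, which is false. So $R_\ell$ and $S_\ell$ are bounded above. As $t_\ell\le\sqrt{q_\ell}\to0$, we also get $q_{\ell+1}/q_\ell\to1$.

The lower bound gives $S_{\ell+1}\ge\rho S_\ell(1+S_\ell t_\ell)^{-2}+\sigma_\ell/2$. If $S_\ell\le\frac12$, the right side is at least
$$
S_\ell-\varepsilon S_\ell-2t_\ell S_\ell^2+\sigma_\ell/2\ge S_\ell .
$$
If $S_\ell>\frac12$, it is at least $\rho/4+\varepsilon/2\ge\frac14$ for large $L$. Thus $S_\ell$, and then $R_\ell$, are bounded below. ∎

### D.3 The Crossover

By Lemma 4,
$$
L-m\lesssim\int_{q_m}^\infty\frac{dq}{V(q)}=\frac{\varepsilon}{q_m}+\frac2{\sqrt{q_m}}\lesssim m .
$$
Therefore $m\asymp L$ and $[m]\asymp\xi$. Put $E=m/\sqrt s\asymp L^{3/2}\xi$. The two lemmas give $c_\ell\asymp EV(q_\ell)$ for $m\le\ell\le L+1$.

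The constraint $c_{L+1}=\Gamma$ now gives $V(q_L)\asymp1/E$. Equivalently,
$$
q_L\asymp\sqrt{\varepsilon/E}+E^{-2/3}.
$$
Since $c_m\to0$, we also have $q_L/q_m\to\infty$. Hence
$$
\Lambda_L-\Lambda_m\asymp E^2\sum_{m<\ell\le L}V(q_\ell)d_\ell\asymp E^2V(q_L)q_L\asymp L^{3/4}\sqrt{\varepsilon\xi}+L^{1/2}\xi^{1/3}.
$$
Either $\varepsilon\xi=1$, or $\xi=L$ and the second term dominates $L^{3/4}$. As $\Lambda_m\lesssim1$, the first claim of Theorem 4 follows.

### D.4 The Constant at Perfect Correlation

Let $\rho=1$ and $h=s^{1/3}$. The recursions for $q_\ell/h^2$ and $hp_\ell$ are the central difference schemes with step $h$ for
$$
Q''=\tfrac12Q^2,\qquad Y''=QY,\qquad Q(0)=Y(0)=0,\quad Q'(0)=Y'(0)=1 .
$$
Here $(Q')^2=1+Q^3/3$, so $Q(z)$ blows up at $z=\Omega$. Substitution shows that $Y=(2Q+zQ')/3$. By the discrete Grönwall inequality, the schemes and their first difference quotients converge on compact subsets of $[0,\Omega)$.

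Fix $z$ close to $\Omega$ and let $j=\lfloor z/h\rfloor$. For large $L$ we have $m<j<L$, because $r_j/s\to Q'(z)>2$ and $q_L/h^2\asymp q_L/q_m\to\infty$. Also $\Lambda_j=O_z(1)$. By Lemma 4,
$$
L-j\lesssim q_j^{-1/2}\sim\frac1{h\sqrt{Q(z)}} .
$$
Letting $z\uparrow\Omega$ shows that $Lh\to\Omega$.

Divide the coordinates of $\partial_s\zeta_j$ by those of either adjacent increment of $\zeta$. The two ratios are asymptotic to $h^{-4}$ times
$$
\frac{Y}{Q'}=\frac z3+\frac{2Q}{3Q'}\qquad\text{and}\qquad\frac{Y'}{Q''}=\frac z3+\frac{2Q'}{Q^2}.
$$
Both expressions tend to $\Omega/3$ as $z\uparrow\Omega$. Moreover, $d_{\ell+1}/d_\ell=1+O(\sqrt{q_\ell})$ for $m\le\ell\le L+1$, by (15) and Lemma 4. For any $\delta>0$, Lemma 3 therefore provides a $z$ such that, for large $L$ and $j\le\ell\le L+1$,
$$
\Big|\frac{c_\ell}{E_0d_\ell}-1\Big|\le\delta,\qquad E_0=\frac{\sqrt2}{3}\,\Omega h^{-5/2}. \tag{17}
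$$

By (15), $d_{\ell+1}^2-d_\ell^2=\frac12q_\ell^2(q_{\ell+1}-q_{\ell-1})$. Consecutive ratios of $q_\ell$ tend to one, so summing from $m$ gives
$$
d_\ell^2=(1+o(1))\,q_\ell^3/3+O(q_m^3)
$$
uniformly for $m\le\ell\le L+1$. Since $q_L/q_j\to\infty$,
$$
d_{L+1}^2\sim\frac{q_L^3}3,\qquad \sum_{j<\ell\le L}d_\ell^2\sim\int_0^{q_L}\sqrt{q^3/3}\,dq\sim\frac25q_Ld_{L+1}.
$$
As $\delta$ in (17) is arbitrary, we conclude that $\Gamma\sim E_0d_{L+1}$ and
$$
\Lambda_L\sim\frac25E_0\Gamma q_L\sim\frac25(3E_0)^{1/3}\Gamma^{5/3}\sim\frac{2^{7/6}}{5\sqrt\Omega}\,\Gamma^{5/3}L^{5/6}.\qquad∎
$$

## E Weakly Nonlinear Networks

We prove Corollary 5. Since $y^\top X\beta_*=|X\beta_*|^2>0$, Theorem 1 gives a strictly positive gap between the limiting task overlaps of the two linear networks at every sufficiently large $t$. Fix such a $t$.

By Appendix A, there is a constant $R$ that bounds the operator norms of all $B^\ell$, and of all $U^\ell$ along both linear trajectories, with probability tending to one. Consider the set where these norms are at most $R+1$.

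On this set, the linear vector field (1) is Lipschitz in operator norm with a constant independent of $N$. For $\eta\le1$, the bounds $|\phi(h)-h|\le\eta|h|$ and $|\phi'-1|\le\eta$ show that the normalized activities and feedback vectors differ from their linear values by $O(\eta)$. The two vector fields therefore differ by $O(\eta)$ as well.

For small $\eta$, Grönwall's inequality keeps the nonlinear weights in this set, and within $O_t(\eta)$ of the linear weights, up to time $t$. The kernels also differ by $O_t(\eta)$, uniformly in $N$. A sufficiently small $\eta$ preserves the gap. ∎
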